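# Hessian orderings of skew-normal and skew-t random vectors with unequal skewness

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a Hessian ordering can hold between skew-elliptical vectors whose skewness vectors differ. Suppose that the cone of Hessians contains no rank-one matrix together with its negative, and fix two covariance matrices whose difference lies in the relative interior of the dual cone. For all sufficiently small skewness vectors, two skew-normal vectors with these covariances are ordered if and only if their means agree and their third and fourth cumulants agree modulo the polynomial ideal generated by the dual cone. For skew-$t$ vectors with non-integer degrees of freedom $\nu>2$, the same holds with the central moments of order below $\nu$. We also show that a pointed cone forces the difference of the scale matrices of ordered skew-normal vectors into its dual exactly when it is generated by rank-one matrices. This scale condition, previously stated as necessary for every cone, can fail for the directionally convex, componentwise convex and copositive orders in every dimension $n\ge2$.

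## 1 Introduction

A Hessian order compares two random vectors through the expectations of all functions whose Hessian matrices lie in a given closed convex cone $\mathbb H$. The convex, directionally convex, componentwise convex and supermodular orders are of this type. For a parametric family, one would like to read the order from the parameters.

Müller (2001) treated the classical orders for normal vectors. Arlotto and Scarsini (2009) treated a general cone: the means must agree, and the difference of the covariance matrices must lie in the dual cone $\mathbb H^*$. Elliptical vectors and their mixtures were studied by Yin (2021) and Pu, Zhang and Yin (2021). For skew-normal vectors and their extensions, see Amiri, Izadkhah and Jamalizadeh (2020), Pu, Balakrishnan and Yin (2021) and Amiri and Balakrishnan (2022). The closest work is Yin (2023), on skew-elliptical vectors with location $\mu$, scale matrix $\Omega$ and skewness vector $\delta$. Its Theorem 3.1 gives the sufficient condition
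$$\mu^x=\mu^y,\qquad \delta^x=\delta^y,\qquad \Omega^y-\Omega^x\in\mathbb H^*. \tag{1.1}$$
Its Theorem 3.3 states that equality of the means and the last condition in (1.1) are necessary. The proof sets $\mu^x=\mu^y$, and so covers only equal skewness.

This leaves a question that does not seem to have been asked: *which changes of skewness does a given cone allow?* We answer it in the skew-normal family for every cone that contains no pair $\pm aa'$ with $a\neq0$. The answer consists of two polynomial congruences, of degrees three and four. Together with equal means, they decide the order itself when the covariance difference is relatively interior to $\mathbb H^*$ and the skewness is small. The same method identifies the pointed cones for which the scale condition in (1.1) is necessary. It also gives a criterion for polynomial tails of non-integer index.

Section 2 fixes the notation and proves a lower bound for $Ef(Y)-Ef(X)$. Section 3 contains the main results and their special cases. Section 4 states what remains open.

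## 2 Preliminaries

Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the test function, on the point $x$, or on the small skewness vectors under consideration.

### 2.1 Skew-elliptical distributions

Let $(U_0,U)$ be a spherical vector in $\mathbb R\times\mathbb R^n$. We use the additive representation (Branco and Dey (2001), Azzalini and Capitanio (2003))
$$X=\mu+\delta|U_0|+\Sigma^{1/2}U,\qquad \Sigma\succ0,\qquad \Omega=\Sigma+\delta\delta'.$$
Our $\delta$ is the vector $\delta_w$ of Yin (2023). Two vectors $X,Y$ under comparison always share the law of $(U_0,U)$, and their parameters carry superscripts $x$ and $y$. Since $U$ is symmetric given $U_0$,
$$|a'(X-\mu)|\overset d=(a'\Omega a)^{1/2}|U_0|,\qquad a\in\mathbb R^n. \tag{2.1}$$
Put $b=E|U_0|$ and $v=EU_0^2$. When these are finite,
$$EX=\mu+b\delta,\qquad \Gamma:=\operatorname{Cov}X=v\Omega-b^2\delta\delta'. \tag{2.2}$$
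We write $p_{\Gamma,\delta}$ for the density of $X-EX$, and $\phi_\Sigma$ for the $N(0,\Sigma)$ density. The vector is *skew-normal* if $(U_0,U)$ is standard normal. In that case $v=1$ and $b^2=2/\pi$.

### 2.2 Stochastic orderings

Let $\mathbb H$ be a closed convex cone in the space $\mathbb S$ of symmetric $n\times n$ matrices, with inner product $\operatorname{tr}(AB)$. Let $\mathcal F_{\mathbb H}$ be the class of $C^2$ functions whose Hessian lies in $\mathbb H$ everywhere.

**Definition 2.1.** We write $X\le_{\mathbb H}Y$ if $Ef(X)\le Ef(Y)$ for every $f\in\mathcal F_{\mathbb H}$ that grows at most exponentially and is integrable under both laws. A pair $(\delta^x,\delta^y)$ is *admissible* in a family if some $X\le_{\mathbb H}Y$ in that family have these skewness vectors.

The growth restriction is discussed in Remark 3.1. The standard examples are as follows.

| Order | $\mathbb H$ | $\mathbb H^*$ |
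|---|---|---|
| convex (cx) | positive semidefinite | positive semidefinite |
| directionally convex (dcx) | entries $\ge0$ | entries $\ge0$ |
| completely positive (cp) | completely positive | copositive |
| copositive (cop) | copositive | completely positive |
| componentwise convex (ccx) | diagonal entries $\ge0$ | diagonal, entries $\ge0$ |
| supermodular (sm) | off-diagonal entries $\ge0$ | zero diagonal, entries $\ge0$ |
| subharmonic | trace $\ge0$ | $\{\lambda I:\lambda\ge0\}$ |

For $D\in\mathbb S$, put $q_D(a)=a'Da$ and $L_Df=\operatorname{tr}(D\nabla^2f)$. Fix a basis $D_1,\dots,D_m$ of
$$\mathbb L:=\operatorname{span}\mathbb H^*=(\mathbb H\cap-\mathbb H)^\perp,$$
and abbreviate $q_{D_j},L_{D_j}$ to $q_j,L_j$. Let $\mathcal I$ be the ideal generated by $q_1,\dots,q_m$ in $\mathbb R[a_1,\dots,a_n]$. We write $P\equiv Q$ if $P-Q\in\mathcal I$. For polynomials of bounded degree this is a finite linear system. In particular, each such $P\in\mathcal I$ can be written as $\sum q_jP_j$ with the $P_j$ depending linearly on $P$. The skewness vectors enter through the linear forms
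$$s(a)=a'\delta^x,\qquad t(a)=a'\delta^y.$$

If $B$ lies in the relative interior $\operatorname{ri}\mathbb H^*$ and $A\in\mathbb L$, then $CB\pm A\in\mathbb H^*$ for large $C$. Hence
$$|L_Af|\le C\,L_Bf\qquad\text{for all }f\in\mathcal F_{\mathbb H}. \tag{2.3}$$
We fix $D^\circ\in\operatorname{ri}\mathbb H^*$ and put $\sigma_f=L_{D^\circ}f\ge0$.

**Assumption 2.1.** There is no $a\ne0$ for which both $aa'$ and $-aa'$ belong to $\mathbb H$.

Equivalently, the $q_j$ have no common real zero other than $0$. A cone containing $\pm aa'$ forces $a'X\overset d=a'Y$. The assumption holds for every *pointed* cone, meaning $\mathbb H\cap-\mathbb H=\{0\}$, and for every order in the table except sm.

**Lemma 2.1.** *Suppose that $X\le_{\mathbb H}Y$ and that both vectors have finite moments of order $k\ge2$. Then $EX=EY$, $\Gamma^y-\Gamma^x\in\mathbb H^*$, and*
$$E[a'(X-EX)]^k\equiv E[a'(Y-EY)]^k .$$

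**Proof.** Linear and quadratic test functions give the first two claims. For the third, give the forms of degree $k$ the classical inner product $\langle Q,P\rangle=Q(\partial)P$ (Stein and Weiss (1971), Chapter IV). Since $\langle q_jR,P\rangle=\langle R,L_jP\rangle$, a form $P$ orthogonal to the degree-$k$ part of $\mathcal I$ satisfies $L_jP=0$ for all $j$. Then $\pm P(\,\cdot-EX)\in\mathcal F_{\mathbb H}$, so $EP(X-EX)=EP(Y-EY)$. Now $\langle(a'x)^k,P\rangle=k!\,P(x)$. The difference of the two moment forms is therefore orthogonal to every such $P$, and so it lies in $\mathcal I$. $\square$

### 2.3 A lower bound for $Ef(Y)-Ef(X)$

In this subsection all vectors are skew-normal. Convolution with a compactly supported mollifier preserves $\mathcal F_{\mathbb H}$. We may therefore assume that test functions are smooth and that all their derivatives grow at most exponentially.

The density $p_{\Gamma,\delta}$ is a convolution with $\phi_\Sigma$, where $\Sigma=\Gamma-(1-b^2)\delta\delta'$. Gaussian interpolation (Houdré, Pérez-Abreu and Surgailis (1998), Müller (2001)) gives
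$$\frac{d}{d\lambda}\int f\,p_{\Gamma+\lambda D,\delta}=\frac12\int L_Df\;p_{\Gamma+\lambda D,\delta}. \tag{2.4}$$
The next lemma expresses a change of skewness through the same operators, provided that
$$t^3\equiv s^3\qquad\text{and}\qquad t^4\equiv s^4. \tag{2.5}$$
Write $e_\theta(x)=\exp(-\theta|x|^2/2)$.

**Lemma 2.2.** *For each $\theta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. If $|\delta^x|,|\delta^y|\le\varepsilon\le\varepsilon_0$ and (2.5) holds, then*
$$p_{I,\delta^y}-p_{I,\delta^x}=\sum_jL_jr_j,\qquad |r_j|+|\nabla r_j|+|\nabla^2r_j|\le C\varepsilon^3e_\theta .$$

**Proof.** The moment generating function of $p_{I,\delta}$ is $e^{a'a/2}h(a'\delta)$, where
$$h(z)=e^{-(1-b^2)z^2/2}\,Ee^{z(|U_0|-b)}=1+z^3h_1(z).$$
The functions $h_1$ and $h_1'$ are entire and bounded by $Ce^{C|z|^2}$. We have
$$h(t)-h(s)=(t^3-s^3)h_1(t)+s^3(t-s)\int_0^1h_1'(s+z(t-s))\,dz .$$
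By (2.5), both $t^3-s^3$ and $s^3(t-s)=(t^4-s^4)-t(t^3-s^3)$ lie in $\mathcal I$. Their coefficients are $O(\varepsilon^3)$. Thus $h(t)-h(s)=\sum q_jF_j$, where the $F_j$ are entire, real on $\mathbb R^n$, and satisfy
$$|F_j(a)|\le C\varepsilon^3(1+|a|^2)e^{C\varepsilon^2|a|^2},\qquad a\in\mathbb C^n.$$
Define
$$r_j(x)=(2\pi)^{-n}\int_{\mathbb R^n}\Big[e^{-a'x+a'a/2}F_j(a)\Big]_{a=i\xi}\,d\xi .$$
Fourier inversion gives the stated identity. For small $\varepsilon$, Cauchy's theorem lets us move the contour to $a=x+i\xi$. There the exponential factor equals $e^{-|x|^2/2-|\xi|^2/2}$, and hence
$$|r_j(x)|\le C\varepsilon^3(1+|x|^2)e^{-(1/2-C\varepsilon^2)|x|^2}.$$
Each derivative only inserts a coordinate of $-a$ in the integrand. The bounds follow for small $\varepsilon_0$. $\square$

The weight $e_\theta$ may have heavier tails than all the densities in (2.4) in some directions. We show that only directions near the compact set
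$$\Lambda=\{a:\ |a|=1,\ aa'\in\mathbb H\cup-\mathbb H\}$$
matter. The idea that derivatives concentrate only along rank-one matrices is familiar from Alberti (1993) and De Philippis and Rindler (2016). The weighted estimate needed here has a direct proof.

**Lemma 2.3.** *Let $\theta>0$, and let $\mathcal N$ be an open subset of the unit sphere containing $\Lambda$. There is $R\ge1$ such that, for all test functions $f\in\mathcal F_{\mathbb H}$,*
$$\int_{\mathbb R^n}\sigma_fe_\theta\le2\int_{K}\sigma_fe_\theta,\qquad K=\{|x|\le R\}\cup\{x\ne0:\ x/|x|\in\mathcal N\}.$$

**Proof.** Fix a unit vector $a\notin\Lambda$. Since $\mathbb H^{**}=\mathbb H$, the map $D\mapsto q_D(a)$ takes both signs on $\mathbb H^*$, and hence on its relative interior. Choose $A,B\in\operatorname{ri}\mathbb H^*$ with $q_A(a)>0$ and $q_B(a)=0$. By (2.3), on a sufficiently narrow conic neighbourhood of $a$,
$$q_A(x)L_Bf(x)-q_B(x)L_Af(x)\ge c|x|^2\sigma_f(x). \tag{2.6}$$
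Take a smooth $\chi\ge0$ supported in this neighbourhood. For $|x|\ge1$, let it be homogeneous of degree zero and equal to $1$ on a smaller conic neighbourhood of $a$. Since $|\nabla\chi|\le C/(1+|x|)$,
$$L_A(\chi e_\theta)=(\theta^2q_A\chi+O(1))e_\theta,$$
and likewise for $B$. The operators $L_A$ and $L_B$ commute, so integration by parts gives
$$\int L_Bf\;L_A(\chi e_\theta)=\int L_Af\;L_B(\chi e_\theta).$$
With (2.3) and (2.6), this yields
$$\int\chi|x|^2\sigma_fe_\theta\le C\int\sigma_fe_\theta .$$
Finitely many of the smaller neighbourhoods cover the complement of $\mathcal N$ in the sphere. Therefore $\int_{K^c}\sigma_fe_\theta\le CR^{-2}\int\sigma_fe_\theta$. Take $R^2\ge2C$. $\square$

**Lemma 2.4.** *Let $\bar D\in\mathbb S$ satisfy $I\pm\bar D/2\succ0$ and $q_{\bar D}(a)\ne0$ for all $a\in\Lambda$. There are $\varepsilon_0,C_0>0$ with the following property. Let $X,Y$ be centred skew-normal vectors with covariances $I-D/2$ and $I+D/2$. If (2.5) holds and*
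$$\|D-\bar D\|\le\varepsilon_0,\qquad |\delta^x|,|\delta^y|\le\varepsilon\le\varepsilon_0,\qquad D-C_0\varepsilon^3D^\circ\in\mathbb H^*,$$
*then $X\le_{\mathbb H}Y$.*

**Proof.** Put
$$u=\int_{-1/2}^0p_{I+\lambda D,\delta^x}\,d\lambda+\int_0^{1/2}p_{I+\lambda D,\delta^y}\,d\lambda .$$
We first bound $u$ from below. Restricting the convolution to $|U_0|\le1$ shows that each density in this formula satisfies
$$p_{\Gamma,\delta}(x)\ge c\min_{|z|\le1}\phi_\Sigma(x-z\delta)\ge c\exp\{-\tfrac12x'\Gamma^{-1}x-C\varepsilon_0|x|^2\}. \tag{2.7}$$
Choose $\gamma\in(0,1)$ so that $\mathcal N=\{|a|=1:|q_{\bar D}(a)|>2\gamma\}$ contains $\Lambda$. For small $\varepsilon_0$ we have $|q_D|>\gamma$ on $\mathcal N$. Also
$$x'(I+\lambda D)^{-1}x\le|x|^2-\lambda q_D(x)+C\lambda^2|x|^2 .$$
Fix a small $\lambda_0>0$. Suppose that $x/|x|\in\mathcal N$, that $\lambda$ has the sign of $q_D(x)$, and that $\lambda_0\le|\lambda|\le2\lambda_0$. Then the right side is at most $(1-\gamma\lambda_0/2)|x|^2$.

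Put $\theta=1-\gamma\lambda_0/4$. After decreasing $\varepsilon_0$, (2.7) gives $u(x)\ge ce_\theta(x)$ whenever $x/|x|\in\mathcal N$. It also gives such a bound on every fixed ball. Lemma 2.3 now yields
$$\int\sigma_fu\ge c\int\sigma_fe_\theta .$$
By hypothesis, $L_Df\ge C_0\varepsilon^3\sigma_f$. Using (2.4), Lemma 2.2 and (2.3), we obtain
$$Ef(Y)-Ef(X)=\frac12\int u\,L_Df+\sum_j\int r_jL_jf\ \ge\ (cC_0-C)\,\varepsilon^3\int\sigma_fe_\theta .$$
The constants $c,C$ do not depend on $C_0$. Take $C_0\ge C/c$. $\square$

## 3 Main results

### 3.1 Skew-normal vectors

The first theorem gives the criterion for a general cone.

**Theorem 3.1.** *Let $X,Y$ be skew-normal.*

*(1) For every closed convex cone $\mathbb H$, the relation $X\le_{\mathbb H}Y$ implies $EX=EY$, $\Gamma^y-\Gamma^x\in\mathbb H^*$ and (2.5).*

*(2) Let Assumption 2.1 hold, and fix $\Gamma^x,\Gamma^y\succ0$ with $\Gamma^y-\Gamma^x\in\operatorname{ri}\mathbb H^*$. There is $\varepsilon_0>0$ such that, whenever $|\delta^x|,|\delta^y|\le\varepsilon_0$,*
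$$X\le_{\mathbb H}Y\iff EX=EY,\quad t^3\equiv s^3,\quad t^4\equiv s^4 .$$

*(3) Under Assumption 2.1, a pair $(\delta^x,\delta^y)$ of any size is admissible if and only if (2.5) holds.*

**Proof.** (1) The third and fourth cumulants of $a'X$ are $\kappa_3s^3$ and $\kappa_4s^4$, where
$$\kappa_3=b(4/\pi-1)>0,\qquad\kappa_4=8(\pi-3)/\pi^2>0$$
are the half-normal cumulants. These cumulants are polynomials in the central moments, so Lemma 2.1 applies.

(2) The statement is invariant under invertible affine changes of coordinates, with the corresponding change of cone. We may thus assume that the means vanish and that $\Gamma^x+\Gamma^y=2I$. Put $D=\Gamma^y-\Gamma^x$.

For $a\in\Lambda$, the functional $B\mapsto q_B(a)$ does not change sign on $\mathbb H^*$. By Assumption 2.1 it does not vanish identically there, so it is nonzero on $\operatorname{ri}\mathbb H^*$. Hence $q_D(a)\ne0$. Moreover $D-C_0\varepsilon^3D^\circ\in\mathbb H^*$ for small $\varepsilon$. Apply Lemma 2.4 with $\bar D=D$.

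(3) Condition (2.5) is homogeneous. Apply (2) to $\varepsilon\delta^x,\varepsilon\delta^y$, with $\Gamma^x=I$ and $\Gamma^y=I+\lambda D^\circ$ for a small fixed $\lambda>0$. Then divide both random vectors by $\varepsilon$. $\square$

The special cases behave quite differently from one another.

**Theorem 3.2.** *The following hold in the skew-normal family.*

*(a) For a pointed cone, and in particular for cx, dcx, cp and cop, every pair is admissible.*

*(b) For ccx, a pair is admissible if and only if*
$$\delta^x_i\delta^x_j\delta^x_k=\delta^y_i\delta^y_j\delta^y_k\qquad\text{for all }i<j<k. \tag{3.1}$$

*(c) If $\delta^x$ or $\delta^y$ has at least four nonzero entries, then $X\le_{ccx}Y$ is equivalent to (1.1).*

*(d) For $n\ge2$, the subharmonic order is equivalent to (1.1).*

**Proof.** (a) Here $\mathbb L=\mathbb S$, so $\mathcal I$ contains every form of degree at least two.

(b) Here $\mathcal I=(a_1^2,\dots,a_n^2)$, so the cubic congruence is (3.1). Suppose that it holds and that one of the vectors has at least four nonzero entries. Then the supports coincide, and the ratios $\delta_i^y/\delta_i^x$ on the support have all their triple products equal to $1$. The ratios are therefore all equal, and equal to $1$. In the remaining case, both vectors have at most three nonzero entries, and $s^4\equiv0\equiv t^4$. So (3.1) always implies the quartic congruence.

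(c) The proof of (b) shows that the order forces $\delta^x=\delta^y$. Theorem 3.1(1) and (2.2) then give (1.1). The converse follows from (2.4).

(d) Here $\mathcal I=(a'a)$. At each $a\in\mathbb C^n$ with $a'a=0$, the equations $t^3=s^3$ and $t^4=s^4$ give $t=s$. These points span $\mathbb C^n$, so $\delta^x=\delta^y$. Conclude as in (c). $\square$

The quartic congruence cannot be omitted in general. For the subharmonic order in the plane, the cubic congruence alone would allow $\delta$ to be rotated through $2\pi/3$.

**Remark 3.1.** If $D=\Gamma^y-\Gamma^x$ is positive definite, Theorem 3.1(2) remains true without the growth restriction in Definition 2.1.

Indeed, let $f\in\mathcal F_{\mathbb H}$ be integrable under both laws. Write $Y\overset d=Y_1+Z$, where $Y_1$ is skew-normal and $Z\sim N(0,D/2)$ is independent of $Y_1$. Run the proof for $(X,Y_1)$ with $\theta$ close to $1$ and $\varepsilon_0$ small. All the weights in that proof, and their derivatives, are $O(\phi_{\Gamma^x+2D/3})$. By (2.7), the centred density of $Y$ is at least $c\phi_{\Gamma^x+5D/6}$. So the mollification and the integrations by parts remain valid, and $Ef(X)\le Ef(Y_1)$. Finally, $L_Df\ge0$, and the submean inequality gives $Ef(Y_1)\le Ef(Y)$.

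**Remark 3.2.** Theorem 3.1(2) can fail without Assumption 2.1. Let $n=3$, $q_1=a_1a_2+a_3^2$ and $q_2=a_2a_3$, and let $\mathbb H^*$ be generated by $D_1\pm D_2$. Take centred vectors with
$$\Gamma^x=I-D_1/2,\qquad\Gamma^y=I,\qquad\delta^x=0,\qquad\delta^y=(0,0,\varepsilon)',\qquad \varepsilon>0.$$
Then (2.5) holds, because $a_3^3=a_3q_1-a_1q_2$. The function
$$f(x)=e^{Tx_1}\big(x_2x_3+x_3^2/2-Tx_3^3/6\big)$$
has $L_1f=L_2f=e^{Tx_1}$, so $f\in\mathcal F_{\mathbb H}$. But $Ef(Y)-Ef(X)=e^{T^2/2}(1/4-T\kappa_3\varepsilon^3/6)$ is negative for large $T$.

### 3.2 The condition on the scale matrices

Call $\mathbb H$ *rank-one generated* if it is the closed convex cone generated by the matrices of the form $aa'$ or $-aa'$ that it contains.

**Theorem 3.3.** *For a pointed cone $\mathbb H$, the following are equivalent.*

*(a) $\mathbb H$ is rank-one generated.*

*(b) In every skew-elliptical family with $U_0$ integrable and unbounded, $X\le_{\mathbb H}Y$ implies $\Omega^y-\Omega^x\in\mathbb H^*$.*

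*(c) This implication holds in the skew-normal family.*

*The implication (a)$\Rightarrow$(b) does not require $\mathbb H$ to be pointed.*

**Proof.** (a)$\Rightarrow$(b). Suppose that $aa'\in\mathbb H$ with $a\ne0$. Put $\omega_x^2=a'\Omega^xa$, $\omega_y^2=a'\Omega^ya$ and $M=\max(|a'\mu^x|,|a'\mu^y|)$. The function $S(r)=E(|U_0|-r)_+$ is positive and decreasing. Testing with smooth convex approximations of $(|a'x|-r)_+$ and using (2.1), we get
$$\omega_xS\Big(\frac{r+M}{\omega_x}\Big)\le\omega_yS\Big(\frac{r-M}{\omega_y}\Big).$$
If $\omega_x>\omega_y$, this fails for large $r$. Hence $\omega_x\le\omega_y$. If $-aa'\in\mathbb H$, the same argument with $X$ and $Y$ exchanged gives $\omega_x\ge\omega_y$. Thus $\operatorname{tr}\{A(\Omega^y-\Omega^x)\}\ge0$ for every rank-one $A\in\mathbb H$, and hence for every $A\in\mathbb H$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that the closed convex cone $\mathbb H_1$ generated by the rank-one matrices of $\mathbb H$ is smaller than $\mathbb H$. Choose $B\in\mathbb H_1^*\setminus\mathbb H^*$. Since $\mathbb H$ is pointed, $D^\circ$ is an interior point of $\mathbb H^*$. So, for some $\tau\in(0,1)$, the matrix $\bar D=(1-\tau)D^\circ+\tau B$ lies on the boundary of $\mathbb H^*$. Every rank-one $A\in\mathbb H$ satisfies
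$$\operatorname{tr}(A\bar D)\ge(1-\tau)\operatorname{tr}(AD^\circ)>0.$$
Hence $q_{\bar D}$ has no zero on $\Lambda$. Rescale $\bar D$ so that $I\pm\bar D/2\succ0$.

As $\bar D$ is a boundary point, some nonzero $A_0\in\mathbb H$ has $\operatorname{tr}(A_0\bar D)=0$. Pick a unit vector $z$ with $z'A_0z\ne0$. Take $(\delta^x,\delta^y)=(\varepsilon z,0)$ if $z'A_0z>0$, and $(0,\varepsilon z)$ otherwise. Put $D=\bar D+C_0\varepsilon^3D^\circ$. Condition (2.5) is automatic, so Lemma 2.4 gives $X\le_{\mathbb H}Y$ for small $\varepsilon$. On the other hand, by (2.2),
$$\operatorname{tr}\{A_0(\Omega^y-\Omega^x)\}=C_0\varepsilon^3\operatorname{tr}(A_0D^\circ)-\frac2\pi\varepsilon^2|z'A_0z|,$$
which is negative for small $\varepsilon$. This contradicts (c). $\square$

**Corollary 3.1.** *For $U_0$ integrable and unbounded, the condition $\Omega^y-\Omega^x\in\mathbb H^*$ is necessary for cx, cp and sm. For every $n\ge2$ it is not necessary for dcx, ccx or cop, even in the skew-normal family.*

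**Proof.** The first three cones are rank-one generated. For sm, use $\pm\mathbf e_i\mathbf e_i'$ and $(\mathbf e_i+\mathbf e_j)(\mathbf e_i+\mathbf e_j)'$, where the $\mathbf e_i$ are the coordinate vectors.

For the other three, take centred skew-normal vectors with
$$\Gamma^x=I,\qquad\delta^x=\varepsilon(\mathbf e_1+\mathbf e_2),\qquad\Gamma^y=2I,\qquad\delta^y=0. \tag{3.2}$$
Both $s^3$ and $s^4$ lie in $(a_1^2,a_2^2)$. Theorem 3.1(2) therefore gives $X\le_{ccx}Y$ for small $\varepsilon>0$. This implies $X\le_{dcx}Y$ and $X\le_{cop}Y$, because those cones are smaller. However, the $(1,2)$ entry of $\Omega^y-\Omega^x$ is $-2\varepsilon^2/\pi<0$. $\square$

By Remark 3.1, example (3.2) does not depend on the growth restriction. Thus Theorems 3.3 and 3.4(c), (d), (f) of Yin (2023) need an additional hypothesis, such as the equality $\mu^x=\mu^y$ used in the proof there.

### 3.3 Skew-t vectors and other polynomial tails

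Now let $(U_0,U)=W(Z_0,Z)$, where $(Z_0,Z)$ is standard normal and $W>0$ is independent of it. We write $f\asymp g$ if $cg\le f\le Cg$.

**Assumption 3.1.** $EW^{-n-1}<\infty$, and $P(W>r)\asymp r^{-\nu}$ for $r\ge1$, where $\nu>2$ is not an integer.

This covers the skew-$t$ family, in which $W=(\nu/\chi^2_\nu)^{1/2}$. For $k<\nu$, the $k$th central moment of $a'X$ equals $M_k(s,q_{\Gamma^x})$, where the polynomial $M_k$ depends only on the law of $W$. It satisfies $M_k(\lambda s,\lambda^2q)=\lambda^kM_k(s,q)$.

**Theorem 3.4.** *Let Assumptions 2.1 and 3.1 hold. Fix $\Gamma^x,\Gamma^y\succ0$ with $D=\Gamma^y-\Gamma^x\in\operatorname{ri}\mathbb H^*$. There is $\varepsilon_0>0$ such that, whenever $|\delta^x|,|\delta^y|\le\varepsilon_0$, we have $X\le_{\mathbb H}Y$ if and only if $EX=EY$ and*
$$M_k(t,q_{\Gamma^y})\equiv M_k(s,q_{\Gamma^x})\qquad\text{for all integers }3\le k<\nu. \tag{3.3}$$
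*For fixed $D$, the number $\varepsilon_0$ can be chosen locally uniformly in $\Gamma^x$.*

**Proof.** Necessity is Lemma 2.1. For sufficiency, centre both vectors and put
$$\varepsilon=\max(|\delta^x|,|\delta^y|),\qquad N=\lfloor\nu\rfloor,\qquad w_k(x)=(1+|x|)^{k-n-\nu}.$$
All constants below are locally uniform in $\Gamma^x$.

*Step 1: the densities.* Let $\psi$ be the skew-normal density of $\delta|Z_0|+\Sigma^{1/2}Z$. Then
$$p_{\Gamma,\delta}(x)=E\big[W^{-n}\psi((x+b\delta)/W)\big].$$
Locally uniformly in the parameters, $\psi(z)\ge ce^{-C|z|^2}$. Also, $\psi$ and its derivatives in $z$ and in the parameters are bounded by $Ce^{-c|z|^2}$. For fixed $\eta>0$,
$$E\big[W^{-k}e^{-\eta|x|^2/W^2}\big]\asymp(1+|x|)^{-k-\nu},\qquad n-2\le k\le n+1. \tag{3.4}$$
For the upper bound, split into the events $\{W\le1\}$ and $\{2^i<W\le2^{i+1}\}$, $i\ge0$. For the lower bound, restrict to $1<W/(1+|x|)\le C$ with $C$ large.

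It follows that $p_{\Gamma,\delta}\asymp w_0$. Differentiating in $\delta$ at fixed $\Gamma$, we also find that
$$\rho:=p_{\Gamma^x,\delta^y}-p_{\Gamma^x,\delta^x}\qquad\text{satisfies}\qquad|\rho|\le C\varepsilon w_0 .$$
By mollification, we may assume that the test function $f$ is smooth and that $f$ and all its derivatives are integrable against $w_0$.

*Step 2: the change of covariance.* Let $\psi_\lambda$ correspond to the parameters $(\Gamma^x+\lambda D,\delta^y)$. The heat equation gives $p_{\Gamma^y,\delta^y}-p_{\Gamma^x,\delta^y}=L_Du$, where
$$u(x)=\frac1{2v}\int_0^1E\big[W^{2-n}\psi_\lambda((x+b\delta^y)/W)\big]\,d\lambda .$$
By (3.4), $u\asymp w_2$, $|\nabla u|\le Cw_1$ and $|\nabla^2u|\le Cw_0$. Take smooth compactly supported cutoffs $\chi_R=\chi(\cdot/R)$ increasing to $1$. Then $|L_D(\chi_Ru)|\le Cw_0$ for $R\ge1$. Integrate by parts and let $R\to\infty$. Dominated and monotone convergence give
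$$\infty>\int fL_Du=\int uL_Df\ge c\int\sigma_fw_2 . \tag{3.5}$$
Since $Ef(Y)-Ef(X)=\int fL_Du+\int f\rho$, it remains to prove that
$$\Big|\int f\rho\Big|\le C\varepsilon\int\sigma_fw_2. \tag{3.6}$$

*Step 3: removing the moments.* Since $q_{\Gamma^y}\equiv q_{\Gamma^x}$, condition (3.3) shows that $\int(a'x)^k\rho\,dx\in\mathcal I$ for all $k\le N$. Let $P$ be the Taylor polynomial of degree $N$ at $0$ of
$$e^{-|a|^2/2}\sum_{k\le N}\frac1{k!}\int(a'x)^k\rho(x)\,dx .$$
The ideal is homogeneous, so $P=\sum q_jP_j$, where the $P_j$ have coefficients $O(\varepsilon)$. The function
$$\rho_0=P(-\partial)\phi_I=\sum_jL_j\big(P_j(-\partial)\phi_I\big)$$
has Laplace transform $P(a)e^{|a|^2/2}$. It therefore has the same moments as $\rho$ up to order $N$. By (2.3), it satisfies (3.6) in place of $\rho$. The remainder $\rho_1=\rho-\rho_0$ has vanishing moments up to order $N$, and $|\rho_1|\le C\varepsilon w_0$.

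*Step 4: a smoothing estimate.* For a Schwartz function $G$, put $G_\tau=\tau^{-n}G(\cdot/\tau)$. We claim that
$$|G_\tau*\rho_1(x)|\le C_G\,\varepsilon\,(1+\tau+|x|)^{-n-\nu},\qquad\tau>0. \tag{3.7}$$
For $\tau\le1$ this follows from $w_0(x-y)\le w_0(x)(1+|y|)^{n+\nu}$.

For $\tau>1$, put $g(y)=\tau^{n+\nu}\rho_1(\tau y)$, so that $|g(y)|\le C\varepsilon|y|^{-n-\nu}$. Let $T_z$ be the Taylor polynomial of degree $N$ of $y\mapsto G(z-y)$ at $0$. The vanishing moments give
$$\tau^{n+\nu}\,G_\tau*\rho_1(\tau z)=\int[G(z-y)-T_z(y)]\,g(y)\,dy .$$
On $|y|\le1$, the bracket is $O(|y|^{N+1}w_0(z))$. On $|y|>1$, we have $|T_z(y)|\le C|y|^Nw_0(z)$, and the term $G(z-y)$ is handled as in the case $\tau\le1$. Because $N<\nu<N+1$, the integral is $O(\varepsilon w_0(z))$. This proves (3.7).

*Step 5: the remainder.* We use a reproducing formula of Calderón type. By Assumption 2.1, the quartic form $Q=\sum q_j^2$ is positive away from $0$. Hence $e^{-Q}$ and $4q_je^{-Q}$ are the Fourier transforms of Schwartz functions $G$ and $G^j$, with $\int G=1$. Taking Fourier transforms verifies that
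$$\partial_\tau G_\tau=\tau\sum_jL_jG^j_\tau .$$
By (3.7) and dominated convergence, $\int f\,(G_\tau*\rho_1)$ tends to $\int f\rho_1$ as $\tau\to0$, and to $0$ as $\tau\to\infty$. Consequently,
$$\Big|\int f\rho_1\Big|\le\sum_j\int_0^\infty\!\!\int\tau\,|G^j_\tau*\rho_1|\,|L_jf|\,dx\,d\tau\le C\varepsilon\int\sigma_fw_2 .$$
The last step uses (2.3), (3.7) and $\int_0^\infty\tau(1+\tau+|x|)^{-n-\nu}d\tau=Cw_2(x)$. This proves (3.6). Comparison with (3.5) finishes the proof for small $\varepsilon$. $\square$

No growth restriction on $f$ was used beyond integrability. Example (3.2) satisfies (3.3) for ccx, so it is a counterexample to the scale condition in these families too.

We finally eliminate the covariances from (3.3). With $\omega^2=a'\Omega^xa$, the first four moments of $a'(X-\mu^x)$, when finite, are
$$bs,\qquad v\omega^2,\qquad\sqrt{2/\pi}\,EW^3\,s(3\omega^2-s^2),\qquad3EW^4\,\omega^4. \tag{3.8}$$
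For $\nu>3$ it follows that $M_3(s,q)=\alpha s^3+\beta sq$ for a constant $\alpha$, with
$$\beta=3\sqrt{2/\pi}\,\operatorname{Cov}(W,W^2)/v>0.$$
In that case put $q_*=-(\alpha/\beta)(s^2+st+t^2)$. For $\nu<3$, put $q_*=0$.

**Corollary 3.2.** *Let Assumption 3.1 hold, and suppose that $\mathbb L$ contains a positive definite matrix, as it does for every order in the table except sm. If $\nu<4$, every pair $(\delta^x,\delta^y)$ is admissible. If $\nu>4$, a pair is admissible if and only if*
$$M_k(t,q_*)\equiv M_k(s,q_*)\qquad\text{for all integers }4\le k<\nu. \tag{3.9}$$

**Proof.** Suppose that $X\le_{\mathbb H}Y$ and $\nu>4$. Lemma 2.1 gives $M_k(t,q_{\Gamma^x})\equiv M_k(s,q_{\Gamma^x})$ for $3\le k<\nu$. The case $k=3$ says that $(t-s)(q_{\Gamma^x}-q_*)\in\mathcal I$. Each polynomial $M_k(t,q)-M_k(s,q)$ is divisible by $t-s$. We may therefore replace $q_{\Gamma^x}$ by $q_*$, which gives (3.9).

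Conversely, the hypothesis on $\mathbb L$ implies Assumption 2.1. Choose $\Gamma_0\in\mathbb L$ and $D\in\operatorname{ri}\mathbb H^*$ with $\Gamma_0\succ0$ and $\Gamma_0+D\succ0$. Use the skewness vectors $\varepsilon\delta^x,\varepsilon\delta^y$, and define the covariances by
$$q_{\Gamma^x}=q_{\Gamma_0}+\varepsilon^2q_*,\qquad\Gamma^y=\Gamma^x+D.$$
The difference of the $k$th central moments is congruent to $\varepsilon^k\{M_k(t,q_*)-M_k(s,q_*)\}$. This is zero for $k=3$, and it lies in $\mathcal I$ for $4\le k<\nu$ by (3.9). Apply Theorem 3.4 for small $\varepsilon$, and divide both random vectors by $\varepsilon$. $\square$

**Remark 3.3.** The threshold $4$ is sharp in the skew-$t$ family. For $\nu>4$, (3.8) gives
$$\alpha=\frac{b\{(2\nu-3)b^2-\nu\}}{\nu-3}.$$
This is positive, since log-convexity of the gamma function gives $b^2\ge2\nu/\{\pi(\nu-1)\}$. The coefficient of $s^2q$ in $M_4$ is $12b^2/\{(\nu-3)(\nu-4)\}$. So the binary form $M_4(t,q_*)-M_4(s,q_*)$ has a nonzero coefficient of $st^3$. It factors into linear forms over $\mathbb C$, whereas $a'a$ is irreducible for $n\ge3$.

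Hence, for the subharmonic order with $n\ge3$ and non-integer $\nu$, every pair is admissible when $2<\nu<4$, and no linearly independent pair is admissible when $\nu>4$.

## 4 Concluding remarks

Under Assumption 2.1, the changes of skewness that a Hessian order allows between skew-normal vectors depend only on the linear span of the dual cone. Among pointed cones, the necessity of the scale condition depends instead on the rank-one matrices in the cone.

Theorems 3.1(2) and 3.4 are local. They need a relatively interior covariance difference and small skewness, and we have not computed $\varepsilon_0$. A criterion for general cones that is valid for all parameters remains open. We have also not treated integer $\nu$, where Step 4 of the last theorem acquires a logarithm, or the increasing-Hessian orders.

## References

Alberti, G. (1993). Rank one property for derivatives of functions with bounded variation. *Proc. Roy. Soc. Edinburgh Sect. A* 123, 239–274.

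Amiri, M. and Balakrishnan, N. (2022). Hessian and increasing-Hessian orderings of scale-shape mixtures of multivariate skew-normal distributions and applications. *J. Comput. Appl. Math.* 402, 113801.

Amiri, M., Izadkhah, S. and Jamalizadeh, A. (2020). Linear orderings of the scale mixtures of the multivariate skew-normal distribution. *J. Multivariate Anal.* 179, 104647.

Arlotto, A. and Scarsini, M. (2009). Hessian orders and multinormal distributions. *J. Multivariate Anal.* 100, 2324–2330.

Azzalini, A. and Capitanio, A. (2003). Distributions generated by perturbation of symmetry with emphasis on a multivariate skew $t$-distribution. *J. R. Stat. Soc. Ser. B* 65, 367–389.

Branco, M. D. and Dey, D. K. (2001). A general class of multivariate skew-elliptical distributions. *J. Multivariate Anal.* 79, 99–113.

De Philippis, G. and Rindler, F. (2016). On the structure of $\mathscr A$-free measures and applications. *Ann. of Math.* 184, 1017–1039.

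Houdré, C., Pérez-Abreu, V. and Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.* 4, 651–668.

Müller, A. (2001). Stochastic ordering of multivariate normal distributions. *Ann. Inst. Statist. Math.* 53, 567–575.

Pu, T., Balakrishnan, N. and Yin, C. (2021). An identity for expectations and characteristic function of matrix variate skew-normal distribution with applications to associated stochastic orderings. arXiv:2103.05197.

Pu, T., Zhang, Y. and Yin, C. (2021). Generalized location-scale mixtures of elliptical distributions: definitions and stochastic comparisons. arXiv:2103.16227.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press.

Yin, C. (2021). Stochastic orderings of multivariate elliptical distributions. *J. Appl. Probab.* 58, 551–568.

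Yin, C. (2023). Hessian and increasing-Hessian orderings of multivariate skew-elliptical random vectors. arXiv:2304.09013. Theorem numbers refer to the April 2023 version.
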